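\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\apply{\texttt{Apply}}
\def\refute{\texttt{Refute}}
\def\X{\mathbf{X}}
\def\U{\mathbf{U}}
\def\x{\mathbf{x}}
\def\HH{\mathcal{H}}
\def\GG{\mathcal{G}}
\DeclareMathOperator{\Imp}{Imp}
\DeclareMathOperator{\Res}{Res}

\title{On the Limits of Canonicity: Resolution Quasi-Polynomially Simulates Bottom-up Compilation of Bounded-Width CNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bottom-up compiler turns a CNF into a tractable circuit, such as an OBDD or a Sentential Decision Diagram (SDD), by repeatedly conjoining circuits for subsets of its clauses. Its performance depends on how intermediate results are reduced, on the vtrees used, and on the order of the conjunctions. We bound what these three choices can achieve together. For fixed $k$, suppose that a $k$-CNF over $n$ variables has a bottom-up compilation whose circuits are structured DNNFs of size at most $s$, with any changes of vtree between conjunctions. We show that resolution of width $O(\log^{k}(ns))$ then derives all its short implicates, and refutes it if it is inconsistent. Clausal entailment can therefore be decided in deterministic time quasi-polynomial in $ns$, without knowing the vtrees or the order of the conjunctions. For clauses of arbitrary width, we prove a quasi-polynomial simulation by resolution when the circuits are OBDDs with one fixed variable order. This rules out an exponential advantage of such OBDD compilers over resolution on CNFs, a question that goes back to Groote and Zantema.
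\end{abstract}

\section{Introduction}

Bottom-up compilation is the usual way of constructing Ordered Binary Decision Diagrams (OBDDs) \citep{Bryant86} and Sentential Decision Diagrams (SDDs) \citep{Darwiche11}. The compiler starts with one small circuit per clause and conjoins circuits, using an \apply\ function, until one circuit represents the whole knowledge base. We call the order of these conjunctions the \emph{schedule}.

\citet{VdBD14} asked what makes this process effective. They proved that \apply\ can take exponential time on reduced (canonical) SDDs, although it takes quadratic time on unreduced ones. In their experiments, reduced SDDs nevertheless won by orders of magnitude. They explained this by canonicity, which lets the compiler recognize equivalent subcircuits and search for a good vtree.

This explanation raises a question: how much can canonicity buy? A compiler with canonical forms pays only for the \emph{function} computed by a set of clauses. It never has to explain why that function is simple. With a good schedule and good vtrees, it could conceivably be exponentially more powerful than reasoning with clauses.

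We show that on $k$-CNFs, for fixed $k$, it is not. We allow the compiler the best schedule, a new vtree for each conjunction, and free replacement of each operand by a smallest equivalent structured DNNF. If its circuits have size at most $s$, then resolution of width $O(\log n\cdot\log^{k-1}(ns))$ simulates it (Theorem~\ref{thm:sim}). The proof gives a conjunction algorithm on a canonical form, the set of short implicates, that needs a good common vtree to exist but never looks for one (Theorem~\ref{thm:apply}). Since this algorithm is monotone, the schedule also becomes irrelevant. We obtain a deterministic algorithm for clausal entailment that is within a quasi-polynomial of every such compiler on every $k$-CNF, and a general method for proving lower bounds on these compilers.

We then remove the bound on clause width for OBDDs with a fixed variable order, and for SDDs with a fixed bounded vtree (Theorem~\ref{thm:obdd}). Given the variable order, one can construct the final OBDD in time quasi-polynomial in the cost of the best schedule.

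The closest earlier work is in proof complexity. \citet{GZ03} showed that OBDDs can be exponentially stronger than resolution on formulas that are not in CNF, and left the case of CNFs open. \citet{BIKS18} gave a partial answer: some CNFs have polynomial-size bottom-up OBDD refutations but need resolution refutations of quasi-polynomial size. Theorem~\ref{thm:obdd} shows that the gap is never more than quasi-polynomial. Our model of compilation follows \citet{dCM22}, who proved lower bounds in it for Tseitin formulas; \citet{MB26} separate several of its variants. We know of no earlier subexponential simulation of these systems by resolution. Recent canonical languages \citep{CCMMV26,dCS26} address the cost of a single \apply\ on a given vtree, and still require a choice of vtree and schedule.

\section{Background}

All functions are over variables $X_1,\ldots,X_n$, with $n\ge2$. A \emph{clause} is a set of literals, read as a disjunction, and its \emph{width} is the number of its literals. A \emph{term} is a consistent set of literals, read as a conjunction. The negation $\neg\rho$ of a term $\rho$ is a clause. A \emph{CNF} is a set of non-tautological clauses, and a \emph{$k$-CNF} has clauses of width at most $k$. An \emph{implicate} of $f$ is a clause $C$ with $f\models C$. We write $\Imp_t(f)$ for the set of implicates of width at most $t$, and $f|\tau$ for $f$ conditioned on the term $\tau$.

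\subsection{SDDs and Structured Representations}

A \emph{vtree} is a full binary tree with one leaf per variable. Let $\X_v$ denote the variables below node $v$. A \emph{structured DNNF} \citep{PD08} is a circuit built from literals, constants, disjunctions and binary conjunctions, in which each conjunction respects some vtree node: its first input mentions only variables below the left child, and its second only variables below the right child. OBDDs, reduced and unreduced SDDs, and the tree decision diagrams of \citet{CCMMV26} are special cases. We measure size by the number of conjunctions, which for an SDD is its number of elements.

We use one description for all these languages, essentially the nondeterministic diagrams of \citet{CCMMV26}. An \emph{automaton} on a vtree $T$ has a set of states for each node. At a leaf, it lists the allowed pairs of a state and a value of the variable. At an internal node, it lists the allowed triples of states for the node and its two children. It accepts an instantiation if states can be chosen at all nodes so that all pairs and triples are allowed and the root state is accepting. A function \emph{has $w$ states on $T$} if some automaton with at most $w$ states per node accepts exactly its models.

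\begin{lemma}\label{lem:states}
\begin{enumerate}
\item[(a)] A structured DNNF of size $s$ for vtree $T$ has $s+2n+1$ states on $T$.
\item[(b)] If $h$ has $w$ states on $T$, then so does $h|\tau$ for every term $\tau$.
\item[(c)] If $h$ has $w$ states on $T$ and $v$ is a node of $T$, then $h=h_1\vee\cdots\vee h_w$, where each $h_q$ has $w$ states on $T$ and is the conjunction of a function of $\X_v$ and a function of the other variables.
\end{enumerate}
\end{lemma}

These facts are standard (see \citealp{BCMS16}) and are proved in the appendix. We call $h_1,\ldots,h_w$ the \emph{pieces} of $h$ at $v$.

\subsection{Bottom-up Compilation and Resolution}

A \emph{schedule} is a sequence of CNFs, called \emph{lines}. Each line either has at most one clause or is the union of two earlier lines, its \emph{operands}. A \emph{bottom-up compilation} of a CNF $\Delta$ is a schedule whose lines are subsets of $\Delta$ and whose last line is equivalent to $\Delta$. It \emph{uses $w$ states} if, for each union, there is a vtree on which both operands have $w$ states.

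The vtree may differ from one union to the next. The definition refers only to the functions computed by the lines, so it covers every method of reduction, caching and vtree search. It does not allow variables to be forgotten. With forgetting or weakening, OBDDs are exponentially stronger than resolution \citep{AKV04}.

We present resolution by two rules: from $C\vee X$ and $C\vee\neg X$ infer $C$, and from $C$ infer any superset of $C$ (\emph{weakening}). Tautologies are axioms. As usual, weakening and tautologies can be removed from a refutation without increasing its size or width. Let $\Res_W(\Delta)$ be the set of clauses derivable from $\Delta$ using only clauses of width at most $W$. Exhaustive application of the rules computes it in time $n^{O(W)}$.

\section{\apply\ Without a Vtree}

Fix $k\ge2$ and $w\ge1$, and let
\begin{equation}\label{eq:t}
d=\lceil\log_{3/2}n\rceil,\qquad
L=\max\bigl\{d,\ \lceil 2k^2\ln(w+1)\rceil\bigr\},\qquad
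t=4dL^{k-1}.
\end{equation}
Since $t\ge k$, the set $\Imp_t(f)$ is a canonical representation of a $k$-CNF $f$. We now show how to conjoin two such representations.

\begin{theorem}\label{thm:apply}
Let $f$ and $g$ be $k$-CNFs that have $w$ states on a common vtree. Then $\Imp_t(f\wedge g)$ consists exactly of the clauses of width at most $t$ in $\Res_{2t}\bigl(\Imp_t(f)\cup\Imp_t(g)\bigr)$.
\end{theorem}

If $\Imp_t(f)$ is stored as a table with one bit per clause of width at most $t$, this takes time polynomial in the length of the table. The algorithm makes no use of the vtree.

For the proof, let $T$ be the common vtree and let $R$ be the closure in the statement. Every clause in $R$ is an implicate of $f\wedge g$. For the converse, we follow \citet{AD08} in considering the terms that resolution fails to exclude:
\[
\HH=\{\rho:\ \rho\text{ is a term},\ |\rho|\le 2t,\ \neg\rho\notin R\}.
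\]
The two rules and the definition of $R$ give three properties.
\begin{itemize}
\item[(H1)] Every subset of a member of $\HH$ is in $\HH$.
\item[(H2)] If $\sigma\in\HH$ and $|\sigma|<2t$, then each variable has a literal $\ell$ with $\sigma\cup\{\ell\}\in\HH$.
\item[(H3)] If $\rho\in\HH$ and $|\rho|\le t$, then $f\wedge\rho$ and $g\wedge\rho$ are each consistent.
\end{itemize}

We must extend each $\rho_0\in\HH$ with $|\rho_0|\le t$ to a model of $f\wedge g$. The plan is to split the variables recursively and, at each split, to make one side responsible for each clause. The side is chosen by a vote among the pieces of $f$ or $g$. The following definition describes the voters.

Let $\sigma\in\HH$ and $0\le j\le k-1$. A \emph{guide of level $j$ at $\sigma$} is a probability distribution $\mu$ over functions with $w$ states on $T$ such that
\begin{equation}\label{eq:guide}
\Pr_{h\sim\mu}[\,h\wedge\rho\text{ is inconsistent}\,]\le \frac{j}{k^2}
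\quad\text{whenever }|\rho|\le L^{k-1-j}\text{ and }\sigma\cup\rho\in\HH.
\end{equation}
The guide \emph{supports} a nonempty, non-tautological clause $C$ if
\[
|C|\le k-j\qquad\text{and}\qquad\Pr_{h\sim\mu}[\,h\models C\,]\ge |C|/k .
\]
By (H1), a guide at $\sigma$ remains a guide of the same level at every superset of $\sigma$ in $\HH$.

The next lemma refines a guide at a vtree node. Its proof repeatedly fixes a term that eliminates many pieces, an idea that goes back to the protocol of \citet{AUY83}.

\begin{lemma}\label{lem:refine}
Let $\mu$ be a guide of level $j\le k-2$ at $\sigma$, and let $v$ be a node of $T$. There are a term $\tau$ with $|\tau|\le L^{k-1-j}$ and $\sigma\cup\tau\in\HH$, and a guide $\mu'$ of level $j+1$ at $\sigma\cup\tau$, with the following property. If $\mu$ supports $C_1\vee C_2$, where $C_1$ is a nonempty clause over $\X_v$ and $C_2$ is a nonempty clause over the other variables, then $\mu'$ supports $C_1$ or $C_2$.
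\end{lemma}

\begin{proof}
Fix pieces $h_1,\ldots,h_w$ at $v$ for each function $h$ of positive probability. For a term $\tau$, let $a_h(\tau)$ be the number of indices $q$ for which $h_q\wedge\tau$ is consistent, and let
\[
\Phi(\tau)=\mathbb{E}_{h\sim\mu}\,\ln\bigl(1+a_h(\tau)\bigr).
\]
Then $0\le\Phi(\tau)\le\ln(w+1)$. Start with $\tau=\emptyset$. Call a term $\rho$ \emph{admissible} if $|\rho|\le L^{k-2-j}$ and $\sigma\cup\tau\cup\rho\in\HH$. While some admissible $\rho$ has $\Phi(\tau)-\Phi(\tau\cup\rho)>1/(2k^2)$, replace $\tau$ by $\tau\cup\rho$. This happens at most $2k^2\ln(w+1)\le L$ times. The final $\tau$ therefore has $|\tau|\le L^{k-1-j}$ and $\sigma\cup\tau\in\HH$. By~\eqref{eq:guide},
\begin{equation}\label{eq:dead}
\Pr_{h\sim\mu}[\,a_h(\tau)=0\,]\le j/k^2 .
\end{equation}

To draw $h'$ from $\mu'$, first draw $h$ from $\mu$. Then take $h'=h_q$ for a uniformly random $q$ such that $h_q\wedge\tau$ is consistent. If there is no such $q$, take $h'=h_1$.

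We check that $\mu'$ is a guide. Let $\rho$ be admissible for the final $\tau$. Fix $h$ with $a=a_h(\tau)\ge1$, and let $b=a_h(\tau\cup\rho)$. Given $h$, the probability that $h'\wedge\rho$ is inconsistent is at most
\[
\frac{a-b}{a}\ \le\ 2\,\frac{a-b}{1+a}\ \le\ 2\ln\frac{1+a}{1+b},
\]
where the last step uses $1-1/z\le\ln z$. Averaging over $h$ and using~\eqref{eq:dead},
\[
\Pr[\,h'\wedge\rho\text{ is inconsistent}\,]\ \le\ \frac{j}{k^2}+2\bigl(\Phi(\tau)-\Phi(\tau\cup\rho)\bigr)\ \le\ \frac{j+1}{k^2}.
\]

Now suppose $\mu$ supports $C_1\vee C_2$. If $h\models C_1\vee C_2$, then each piece of $h$ implies $C_1$ or implies $C_2$. Otherwise we could take a model of the piece that falsifies $C_1$ and one that falsifies $C_2$, and combine the $\X_v$-part of the first with the rest of the second. The result would be a model of $h$ that falsifies both. Hence
\[
\Pr[h'\models C_1]+\Pr[h'\models C_2]\ \ge\ \frac{|C_1|}{k}+\frac{|C_2|}{k},
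\]
so $\Pr[h'\models C_i]\ge|C_i|/k$ for some $i$. Both parts are nonempty, so $|C_i|\le k-j-1$. Thus $\mu'$ supports $C_i$.
\end{proof}

Each refinement loses a factor $L$ in~\eqref{eq:guide}, which we could not afford at every level of the recursion. We therefore keep the old guides along with the new ones. A clause moves to a refined guide only when it loses a literal, and this happens at most $k-1$ times.

\begin{proof}[Proof of Theorem~\ref{thm:apply}]
A clause of width at most $t$ outside $R$ is not a tautology, so it has the form $\neg\rho_0$ with $\rho_0\in\HH$. We construct a model of $f\wedge g\wedge\rho_0$, which shows that this clause is not an implicate.

The first step is to build a binary tree of triples $(\U,\sigma,\GG)$. Here $\U$ is a set of variables, $\sigma\in\HH$ contains $\rho_0$, and $\GG$ is a list of guides at $\sigma$. At the root, $\U$ contains all variables, $\sigma=\rho_0$, and $\GG$ consists of the point masses on $f$ and on $g$. These are guides of level $0$ by (H1) and (H3). By (H3), neither $f$ nor $g$ contains the empty clause, so each of their clauses is supported by one of these guides.

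Consider a triple with $|\U|\ge2$. Descend from the root of $T$, always to a child with the most variables of $\U$, and stop at the first node $v$ with $|\U\cap\X_v|\le 2|\U|/3$. Then $|\U\cap\X_v|>|\U|/3$. Apply Lemma~\ref{lem:refine} at $v$ to each guide in $\GG$ of level at most $k-2$, one after another, enlarging $\sigma$ each time. Let $\sigma'$ be the resulting term, and let $\GG'$ contain both the old and the new guides. The children of the triple are
\[
(\U\cap\X_v,\ \sigma',\ \GG')\qquad\text{and}\qquad(\U\setminus\X_v,\ \sigma',\ \GG').
\]
This tree has depth at most $d$ and exactly one leaf for each variable.

The second step is to bound $|\sigma|$. A triple at depth $i$ has $2\binom{i}{j}$ guides of level $j$. Since $d\le L$, the number of literals added to $\rho_0$ along any path is at most
\[
\sum_{i=0}^{d-1}\sum_{j=0}^{k-2}2\binom{i}{j}L^{k-1-j}
=2\sum_{j=0}^{k-2}\binom{d}{j+1}L^{k-1-j}
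\le 2dL^{k-1}\sum_{j\ge0}\frac{1}{(j+1)!}
<t .
\]
Hence $|\sigma|<2t$ at every leaf $(\{X\},\sigma,\GG)$. By (H2), we can choose a literal $\ell_X$ of $X$ with $\sigma\cup\{\ell_X\}\in\HH$. The literals $\ell_X$ form an instantiation $\x$. It satisfies $\rho_0$, because every $\sigma$ contains $\rho_0$. The terms $\sigma$ at different leaves need not be consistent with each other.

Finally, we show by induction from the leaves that, for each triple $(\U,\sigma,\GG)$, the instantiation $\x$ satisfies every clause over $\U$ supported by a guide in $\GG$. At a leaf, such a clause is $\ell_X$ or $\neg\ell_X$. If a guide of level $j$ supported $\neg\ell_X$, then $h\wedge\ell_X$ would be inconsistent with probability at least $1/k>j/k^2$, contradicting~\eqref{eq:guide}. At an internal triple, a supported clause whose variables all belong to one child is still supported in that child. Any other supported clause has, by Lemma~\ref{lem:refine}, a subclause that is over the variables of one child and is supported there. In both cases $\x$ satisfies the clause. At the root, this gives $\x\models f\wedge g$.
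\end{proof}

\section{Canonicity or Resolution?}

The schedule matters for circuits because conjoining a clause too early can blow up an intermediate result. A resolution closure of bounded width has no such problem, since extra clauses only help. One closure therefore carries out all schedules at once.

\begin{theorem}\label{thm:sim}
Let $\Delta$ be a $k$-CNF with a bottom-up compilation that uses $w$ states, and let $t$ be as in~\eqref{eq:t}. Then $\Imp_t(\Delta)\subseteq\Res_{2t}(\Delta)$. In particular, if $\Delta$ is inconsistent, it has a resolution refutation of width at most $2t$ and size $n^{O(t)}$.
\end{theorem}

\begin{proof}
We show that $\Imp_t(\Gamma)\subseteq\Res_{2t}(\Delta)$ for each line $\Gamma$, by induction along the schedule. If $\Gamma$ has at most one clause, each of its implicates is a tautology or a weakening of that clause. If $\Gamma$ has operands $\Gamma_1$ and $\Gamma_2$, then Theorem~\ref{thm:apply} and the induction hypothesis give
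\[
\Imp_t(\Gamma)\subseteq\Res_{2t}\bigl(\Imp_t(\Gamma_1)\cup\Imp_t(\Gamma_2)\bigr)\subseteq\Res_{2t}(\Delta).
\]
The last line has the same implicates as $\Delta$.
\end{proof}

For fixed $k$, and operands that are SDDs or structured DNNFs of size at most $s$, Lemma~\ref{lem:states}(a) gives
\[
t=O\bigl(\log n\cdot\log^{k-1}(ns)\bigr),\qquad n^{O(t)}=2^{O(\log^{k+1}(ns))}.
\]
This covers all three compilers tested by \citet{VdBD14}: unreduced SDDs, reduced SDDs, and reduced SDDs with dynamic vtree search.

Theorem~\ref{thm:sim} has two main implications. The first is an algorithm for several queries of \citet{DM02} that is given neither the vtrees, nor the schedule, nor $w$.

\begin{corollary}\label{cor:queries}
Let $\Delta$ and $t$ be as in Theorem~\ref{thm:sim}. Without further information about $\Delta$, deterministic algorithms can
\begin{itemize}
\item[--] decide consistency, and entailment of a clause of any width, in time $n^{O(t)}$;
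\item[--] enumerate the models of $\Delta$ with delay $n^{O(t)}$;
\item[--] construct the reduced OBDD of $\Delta$ for any requested order, in time $n^{O(t)}$ times a polynomial in the size of that OBDD.
\end{itemize}
\end{corollary}

The proof is in the appendix. Note also that clause-learning solvers with random decisions and frequent restarts find a refutation in time $n^{O(W)}$, with high probability, whenever one of width $W$ exists \citep{AFT11}. On inconsistent $k$-CNFs, with $k$ fixed, such solvers are therefore within a quasi-polynomial of the best bottom-up compilation.

The second implication is that width lower bounds for resolution become size lower bounds for bottom-up compilation, just as they do for resolution itself \citep{BW01}.

\begin{corollary}\label{cor:lower}
Fix $k\ge2$ and $\epsilon>0$. Suppose that an inconsistent $k$-CNF requires resolution width $W\ge n^{\epsilon}$. Then, for large $n$, every bottom-up compilation of it into structured DNNFs has an operand of size $2^{\Omega((W/\log n)^{1/(k-1)})}$, whatever schedule and vtrees are used.
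\end{corollary}

\begin{proof}
Let $s$ be the largest size of an operand, and let $w=s+2n+1$. Theorem~\ref{thm:sim} gives $L\ge(W/8d)^{1/(k-1)}$. For large $n$ this exceeds $d$, so $L=\lceil2k^2\ln(w+1)\rceil$, and the bound follows.
\end{proof}

For example, a random $3$-CNF with $6n$ clauses is inconsistent and requires width $\Omega(n)$ with high probability \citep{BW01}. It then needs an intermediate circuit of size $2^{\Omega(\sqrt{n/\log n})}$.

\section{Bounded Vtrees}

The width in Theorem~\ref{thm:sim} grows exponentially with $k$. We now remove the dependence on $k$ when the whole compilation uses one bounded vtree, that is, a vtree whose left subtrees have at most a constant number $b$ of variables \citep{VdBD14}.

Number the variables from left to right. The \emph{OBDD width} of a function is the maximum, over $i$, of the number of distinct subfunctions obtained by instantiating $X_1,\ldots,X_i$. It is at most the number of nodes in an OBDD for this order, and conditioning does not increase it. An SDD of size $s$ on a bounded vtree has OBDD width at most $2^b(s+2n+2)$. Indeed, instantiating the first few left subtrees along the rightmost path turns the SDD into one of its decision nodes, a literal or a constant. Instantiating at most $b$ further variables multiplies the number of subfunctions by at most $2^b$. It is therefore enough to consider OBDD width.

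\begin{theorem}\label{thm:obdd}
Let $\Delta$ be a CNF with $m$ clauses of arbitrary width. Suppose that it has a bottom-up compilation in which every line has OBDD width at most $w\ge2$, for one fixed variable order.
\begin{enumerate}
\item[(a)] If $\Delta$ is inconsistent, it has a resolution refutation of size $(mn)^{O(\log n\log w)}$.
\item[(b)] Given only $\Delta$ and the order, the reduced OBDD of $\Delta$, and hence its model count, can be computed deterministically in time $(mn)^{O(\log n\log w)}$.
\end{enumerate}
\end{theorem}

Split the sequence of variables recursively into halves, and call the resulting intervals \emph{blocks}. For a clause $C$ and a block $I$, let $C_I$ consist of the literals of $C$ over $I$. An \emph{atom} is a clause $C_I$ with $C\in\Delta$. There are at most $2nm$ atoms. The \emph{cost} of a union of atoms is the least number of atoms needed to express it. Let
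\[
\lambda=\lfloor\log_2w\rfloor+1,\qquad c_h=3\lambda h+1,\qquad W\ge c_{\lceil\log_2n\rceil}.
\]
In this section, a clause is \emph{derived} if it has a resolution derivation from $\Delta$ in which every clause has cost at most $W$. There are at most $(2nm+1)^W$ such clauses.

\begin{lemma}\label{lem:blocks}
Let $I$ be a block with at most $2^h$ variables. Consider a schedule whose clauses have the form $C_I$ with $C\in\Delta$, and whose lines have OBDD width at most $w$. Let $E$ be a clause of cost at most $W-c_h$ such that $E\vee C$ is derived for every clause $C$ of the schedule. If some line implies $E$, then $E$ is derived.
\end{lemma}

\begin{proof}
We use induction on $h$. Suppose first that $I$ is a single variable $X$. A tautology $E$ is an axiom. Otherwise, a line that implies $E$ contains either a clause $C\subseteq E$, or both unit clauses $X$ and $\neg X$. In the first case $E=E\vee C$. In the second, $E$ follows by one resolution step.

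Now let $I$ have left half $A$ and right half $B$. For a line $G$ and an instantiation $\x$ of $A$, we have
\[
G|\x=\{C_B:\ C\in G,\ \x\text{ falsifies }C_A\}.
\]
Put $\x$ and $\x'$ in the same \emph{class of $G$} if $G|\x$ and $G|\x'$ are equivalent. There are at most $w$ classes. A clause $E'$ \emph{splits} a line $\Gamma$ if, for each $C\in\Gamma$, at least one of $E'\vee C_A$ and $E'\vee C_B$ is derived. Every clause that we obtain by weakening below is the union of $E$ and at most $3\lambda$ atoms, so its cost is at most $W-c_{h-1}$.

\medskip\noindent
\emph{Claim 1. Let $E'$ be the union of $E$ and at most $3\lambda-2$ atoms. If $E'$ splits a line $\Gamma$ and $\Gamma\models E'$, then $E'$ is derived.}

\smallskip
For each line $G\subseteq\Gamma$, define a CNF over $A$ by
\[
G^A=\{C_A:\ C\in G,\ E'\vee C_B\text{ is not derived}\}.
\]
Then
\begin{equation}\label{eq:GA}
\x\models G^A\quad\Longleftrightarrow\quad E'\vee D\text{ is derived for every }D\in G|\x .
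\end{equation}
The lines contained in any given line form a schedule. The maps $G\mapsto G^A$ and $G\mapsto G|\x$ preserve unions and do not increase the number of clauses, so they turn schedules into schedules. The lines $G|\x$ have OBDD width at most $w$. We show that the lines $G^A$ do too.

Let $\x\models G^A$, let $\x'$ be in the same class of $G$, and let $D'\in G|\x'$. Then $G|\x\models D'$. By~\eqref{eq:GA} and weakening, $E'\vee D'\vee D$ is derived for every $D\in G|\x$. The induction hypothesis for $B$, applied to the clause $E'\vee D'$ and the lines $G'|\x$ with $G'\subseteq G$, shows that $E'\vee D'$ is derived. Hence $\x'\models G^A$ by~\eqref{eq:GA}. So the value of $G^A$ at $\x$ depends only on the class of $\x$. It follows that two instantiations of a prefix of $A$ that give the same subfunction of $G$ also give the same subfunction of $G^A$. Thus $G^A$ has OBDD width at most $w$.

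Since $E'$ splits $\Gamma$, the clause $E'\vee D$ is derived for every $D\in\Gamma^A$. If $\Gamma^A\models E'$, the induction hypothesis for $A$ shows that $E'$ is derived. Otherwise, some instantiation $\x$ of $A$ satisfies $\Gamma^A$ and falsifies $E'_A$. From $\Gamma\models E'$ we then get $\Gamma|\x\models E'$. By~\eqref{eq:GA} and the induction hypothesis for $B$, the clause $E'$ is again derived. This proves Claim~1.

\medskip\noindent
\emph{Claim 2. Let $\Gamma$ be a line and $F$ a union of at most $\lambda$ atoms. If $\Gamma\models E\vee F$, then $E\vee F$ is derived.}

\smallskip
We use induction along the schedule. If $\Gamma$ has at most one clause, then $E\vee F$ is a tautology or a weakening of $E\vee C$ for the clause $C\in\Gamma$. So let $\Gamma$ have operands $\Gamma_1$ and $\Gamma_2$, and suppose that $E_0=E\vee F$ is not derived.

For a clause $F_1$, call a class of $\Gamma_1$ \emph{live for $F_1$} if it contains the $A$-part of a model of $\Gamma_1$ that falsifies $E\vee F_1$. Let $a(F_1)$ be the number of live classes. Start with $F_1$ empty. While there is an atom $D$ such that
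\[
E_0\vee F_1\vee D\text{ is not derived}\qquad\text{and}\qquad a(F_1\vee D)\le a(F_1)/2,
\]
replace $F_1$ by $F_1\vee D$. After $\lambda$ such steps we would have $a(F_1)\le w/2^\lambda<1$, that is, $\Gamma_1\models E\vee F_1$. Claim~2 for $\Gamma_1$ and weakening would then show that $E_0\vee F_1$ is derived, which it is not. So the process stops after at most $\lambda-1$ steps. Let $E_1=E_0\vee F_1$.

We check that $E_1$ splits $\Gamma_1$. Let $C\in\Gamma_1$, and suppose some class is live for both $F_1\vee C_A$ and $F_1\vee C_B$. Take the $A$-part of a witness for the first and the $B$-part of a witness for the second. The two witnesses have $A$-parts in the same class, so the combination satisfies $\Gamma_1$. But it falsifies $C$, a contradiction. Hence $a(F_1\vee D)\le a(F_1)/2$ for some $D\in\{C_A,C_B\}$. Since the process has stopped, $E_1\vee D$ is derived.

Repeat this construction with $\Gamma_2$ in place of $\Gamma_1$ and $E_1$ in place of $E_0$. We obtain a clause $E_2\supseteq E_1$ that is not derived and splits $\Gamma_2$. By weakening, it also splits $\Gamma_1$, and hence $\Gamma$. It is the union of $E$ and at most $3\lambda-2$ atoms, and $\Gamma\models E_2$. This contradicts Claim~1, and so proves Claim~2.

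\medskip
The lemma is Claim~2 with $F$ empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obdd}]
For (a), take $W=c_{\lceil\log_2n\rceil}$ and apply Lemma~\ref{lem:blocks} to the block of all variables, with $E$ empty. The empty clause is derived, and its derivation needs at most $(2nm+1)^W$ distinct clauses. Part (b) applies the same argument to conditionings of $\Delta$; the details are in the appendix.
\end{proof}

The proof also shows why general vtrees are harder. The function $G^A$ is a union of classes or, in the language of SDDs, a disjunction of primes. For OBDDs, merging classes does not increase the width. For SDDs, merging primes is the very operation that \citet{VdBD14} showed can cause an exponential blowup.

\section{Conclusions}

We have shown that, on $k$-CNFs with fixed $k$, resolution of polylogarithmic width simulates every polynomial-size bottom-up compilation into structured DNNFs. This holds even with perfect reduction, free vtree search and an optimal schedule. For OBDDs with a fixed order, and SDDs with a fixed bounded vtree, a quasi-polynomial simulation holds on all CNFs. In both settings, the simulation can be carried out without knowing the compilation that it simulates. The exponents are too large for these algorithms to replace existing compilers. What they show is that, in these settings, canonicity gives a compiler no exponential advantage over clausal reasoning in deciding entailment.

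Three questions remain open. We do not know whether the simulation extends to clauses of arbitrary width when vtrees are unbounded or may change. We do not know whether models can be counted in quasi-polynomial time under the assumptions of Theorem~\ref{thm:sim} alone; Corollary~\ref{cor:queries} gives this only when an order with a small OBDD is supplied. Finally, our proofs do not cover representations that use subtraction, such as that of \citet{dCS26}.

\appendix
\section{Structured Circuits and Complexity of Queries}

\begin{proof}[Proof of Lemma~\ref{lem:states}]
(a) A constant function needs one state. Otherwise, propagate constants so that every gate mentions a variable. Locate each literal at its leaf, and each conjunction at the vtree node that it respects. All literals and conjunctions below the first input of a conjunction located at $v$ are then located in the left subtree of $v$, and similarly on the right. For a gate $g$, let $O(g)$ be the set of literals and conjunctions reached from $g$ through disjunctions only, with $O(g)=\{g\}$ if $g$ is not a disjunction. Then $g$ is equivalent to the disjunction of $O(g)$.

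The states at $v$ are $\top$ and the literals and conjunctions located in the subtree of $v$. At a leaf, a state allows the values that satisfy it. At an internal node $v$, we allow the following triples:
\begin{itemize}
\item[--] $(\top,\top,\top)$;
\item[--] $(a,a,\top)$ if $a$ is located in the left subtree, and $(a,\top,a)$ if it is located in the right subtree;
\item[--] $(a,b,c)$ if $a=g\wedge g'$ is located at $v$, $b\in O(g)$ and $c\in O(g')$.
\end{itemize}
By induction, a state can be attained at $v$ exactly when the instantiation satisfies it. The accepting states are those in $O(g)$ for the output gate $g$.

(b) At each leaf whose variable is set by $\tau$, let a state allow both values if it allowed the value given by $\tau$, and neither value otherwise.

(c) Let $h_q$ be the function accepted when only the $q$th state may be used at $v$, and let $h_q=\bot$ if there is no such state. Two accepting choices of states that agree at $v$ can be exchanged below $v$. Hence $h_q$ has the stated form.
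\end{proof}

\begin{algorithm}[tb]
\caption{$\texttt{Consistent}(\Delta,\tau)$}\label{alg:co}
\begin{algorithmic}[1]
\FOR{$W=1,2,3,\ldots$}
\IF{$\refute(\Delta|\tau,W)$}
\RETURN ``inconsistent''
\ENDIF
\STATE $\sigma\gets\tau$
\FORALL{variables $X$ not set by $\tau$}
\STATE add $\neg X$ to $\sigma$ if $\refute(\Delta|(\sigma\cup\{X\}),W)$, and add $X$ otherwise
\ENDFOR
\IF{$\sigma\models\Delta$}
\RETURN ``consistent''
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Corollary~\ref{cor:queries} and Theorem~\ref{thm:obdd}(b)]
For Corollary~\ref{cor:queries}, let $\refute(\Delta',W)$ test whether $\Res_W(\Delta')$ contains the empty clause, and let $W^*=2t$. For Theorem~\ref{thm:obdd}(b), let it test whether $\Delta'$ has a refutation whose clauses have cost at most $W$ with respect to the atoms of $\Delta'$, and let $W^*=c_{\lceil\log_2n\rceil}$. The two tests take time $n^{O(W)}$ and $(mn)^{O(W)}$, respectively.

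Conditioning every line of a compilation of $\Delta$ on a term $\tau$ gives a compilation of $\Delta|\tau$. This does not increase the number of states, by Lemma~\ref{lem:states}(b), or the OBDD width. By Theorem~\ref{thm:sim} or Lemma~\ref{lem:blocks}, $\refute(\Delta|\tau,W^*)$ therefore succeeds exactly when $\Delta\wedge\tau$ is inconsistent. Every answer of Algorithm~\ref{alg:co} is backed by a refutation or a model, so it is correct. At $W=W^*$, either the first test succeeds or $\Delta\wedge\sigma$ stays consistent throughout the inner loop. The algorithm thus stops by $W=W^*$.

This decides consistency. It also decides entailment of a non-tautological clause $C$, by taking $\tau=\neg C$. Depth-first search over consistent terms enumerates the models with $O(n)$ calls between consecutive outputs.

For two instantiations $\x$ and $\x'$ of the same variables, $\Delta|\x$ and $\Delta|\x'$ are equivalent exactly when each entails all clauses of the other. This takes at most $2|\Delta|$ calls to Algorithm~\ref{alg:co}. We can now use the standard top-down construction of an OBDD. At each level, keep one instantiation for each distinct subfunction, extend it by both values of the next variable, and merge equivalent results. Removing redundant tests gives the reduced OBDD. Each level has at most as many subfunctions as that OBDD has nodes, so the number of calls is polynomial in $n$, $|\Delta|$ and the size of the output. In Theorem~\ref{thm:obdd}(b), that size is $O(nw)$, because the last line is equivalent to $\Delta$.
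\end{proof}

\end{document}
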